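\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\K}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cI}{\mathcal I}
\newcommand{\ep}{\varepsilon}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\heading}[1]{\begin{center}\large\bfseries #1\end{center}}
\numberwithin{equation}{section}

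\begin{document}

\title{Light rays and the total cost of optimal transport\\ on a globally hyperbolic spacetime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the cost function $c_2(x,y)=(\tau(y)-\tau(x)-d(x,y))^2$, which Metsch proposed as a Lorentzian counterpart of the squared Riemannian distance. We ask whether the total cost of two causally related measures, with densities bounded below, is controlled by the squared $L^2$-distance of the densities. Such a bound holds on every relatively compact, causally convex open set, and it is equivalent to a Poincar\'e inequality modulo causal functions. Our main results compute the best constant $\lambda$ in terms of light rays. In Minkowski space with $\tau=2x^0$ we have $\lambda=\pi^2/D^2$ for \emph{every} such set, where $D$ is the supremum of the $\tau$-durations of its light rays. Thus the Payne--Weinberger inequality becomes an identity. For slabs of thickness $T\to0$ in an arbitrary globally hyperbolic spacetime, $\lambda-\pi^2/T^2$ converges to half the infimum, over lightlike directions, of the Ricci curvature plus the Schwarzian derivative of $\tau$.
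\end{abstract}

\section{Introduction}

Given a cost function $c$ and two finite measures $\mu,\nu$ of equal mass, Kantorovich's formulation of the transportation problem asks for the total cost
\begin{align}
C(\mu,\nu):=\inf\Big\{\int c(x,y)\,d\Pi(x,y)\mid \Pi \text{ is a coupling of }\mu\text{ and }\nu\Big\}.\label{total}
\end{align}
Suppose that $c$ is the squared distance on a closed Riemannian manifold, or on a bounded convex domain of $\R^n$, and let $m$ be the volume measure. Then nearby measures have a quadratically small total cost:
\begin{align}
\lambda\, C(\rho_0m,\rho_1m)\le\int(\rho_0-\rho_1)^2\,dm\qquad\text{for densities }\rho_0,\rho_1\ge1\text{ of equal mass}.\label{T}
\end{align}
The best constant $\lambda$ is the first positive (Neumann) eigenvalue of the Laplacian; see \cite{BB}, \cite{OV}, \cite{Peyre} for this circle of ideas. On a convex domain of diameter $D$ it is at least $\pi^2/D^2$, by the theorem of Payne and Weinberger \cite{PW}. Zhong and Yang \cite{ZY} obtained the same bound when $\Ric\ge0$. When $\Ric\ge K$, Shi and Zhang \cite{SZ} proved $\lambda\ge\pi^2/D^2+K/2$, and Andrews and Clutterbuck \cite{AC} showed that the factor $1/2$ is optimal. In dimension at least two, sharpness is seen on spaces that collapse to a segment.

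In this paper we ask what becomes of \eqref{T} on a globally hyperbolic spacetime $(M,g)$ of dimension $n+1\ge2$. Let $d$ be the Lorentzian distance, $J^+$ the causal relation, and $\tau$ a time function with the growth condition \eqref{splitting}. We use the cost function of Metsch \cite{Metsch},
\begin{align*}
c_2:=c_1^2,\qquad c_1(x,y):=\begin{cases}\tau(y)-\tau(x)-d(x,y),&(x,y)\in J^+,\\ \infty,&\text{otherwise}.\end{cases}
\end{align*}
It is the minimal action of the Lagrangian $L_2=L_1^2$, where $L_1(v)=d\tau(v)-|v|_g$ on the future cone $\C$.

Let us describe the earlier work. Transport between causally related measures was developed by Eckstein and Miller \cite{EM}, Suhr \cite{Suhr}, and Kell and Suhr \cite{KS}. Most of the later literature uses the costs $-d^q/q$. For these, McCann \cite{McCann} and Mondino and Suhr \cite{MS} related the convexity of the entropy to timelike Ricci bounds, and Cavalletti and Mondino \cite{CM} built a synthetic theory. Characterizations of the null energy condition by entropy convexity are given in \cite{McCann2}, \cite{Ketterer}, \cite{CMM}, and timelike Ricci curvature is recovered from the asymptotics of transport distances in \cite{BBR}, \cite{BL}. The costs $-d^q/q$, $0<q\le1$, are non-positive on $J^+$, so for them \eqref{T} is not a meaningful question. For $c_2$ it is. The paper \cite{Metsch} treats potentials and optimal maps for $c_2$, but to our knowledge the size of the total cost has not been examined.

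From now on $m$ is the volume measure of $g$ and $C$ is the total cost for $c_2$. A \emph{region} is a non-empty, open, relatively compact set $U\subseteq M$ which is causally convex, that is, $J^+(x)\cap J^-(y)\subseteq U$ for all $x,y\in U$. We define
\begin{align*}
\lambda(U):=\ &\text{the largest $\lambda\ge0$ such that \eqref{T} holds for all $\rho_0,\rho_1\in L^2(U)$}\\
&\text{with $\rho_0,\rho_1\ge1$ for which $\rho_0m$ and $\rho_1m$ are causally related},\\[3pt]
D(U):=\ &\sup\{c_1(x,y)\mid x,y\in U,\ x\le y\}.
\end{align*}
It is not clear at the outset that $\lambda(U)>0$. The estimate $c_2\le D(U)(\tau(y)-\tau(x))$ only gives a bound that is linear in $\rho_0-\rho_1$. Moreover, we do not assume the measures to be strictly timelike, so causality may force all moving mass onto light rays.

Our first result identifies the object that replaces the Neumann eigenvalue. Let $\K(U)$ be the cone of bounded Borel functions $u:U\to\R$ that are \emph{causal}, meaning that $u(x)\le u(y)$ whenever $x\le y$. The failure of $f\in C^1(M)$ to be causal at a point is measured by
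\begin{align*}
|df|_-(x):=\max\{-df(v)\mid v\in\C_x,\ L_1(v)\le1\}\ge0 .
\end{align*}
Let $\cS(U)$ be the set of $\sigma\in L^2(U)$ with $\int_U\sigma u\,dm\le0$ for all $u\in\K(U)$.

\begin{proposition}\label{equiv}
For a region $U$ and $\lambda>0$ the following are equivalent.
\begin{enumerate}[(i)]
\item $\lambda\le\lambda(U)$.
\item Every $f\in C^1(M)$ satisfies
\begin{align*}
\lambda\inf_{u\in\K(U)}\int_U(f-u)^2\,dm\le\int_U|df|_-^2\,dm .
\end{align*}
\item For every $\sigma\in\cS(U)$ there is a Borel vector field $J:U\to\C$ such that
\begin{align}
\lambda\int_UL_2(J)\,dm\le\int_U\sigma^2\,dm\quad\text{and}\quad-\int_Udf(J)\,dm=\int_U\sigma f\,dm\ \text{ for all }f\in C^1(M).\label{div}
\end{align}
\end{enumerate}
\end{proposition}

Thus $\lambda(U)$ is the best constant in a Poincar\'e inequality in which causal functions take the place of constants. It is also the best constant for solving $\dv J=\sigma$ by a future-directed current without boundary flux. Inequalities of type (ii) are known in monotonicity testing as directed Poincar\'e inequalities, see \cite{KMS}. The closest earlier result is due to Ferreira Pinto \cite{FP}. He proved such an $L^2$-inequality, with a universal constant, on the Euclidean cube with its product order, by linearizing a directed transport inequality. Since a diamond in $\R^{1+1}$ is a square with the product order, his theorem gives (ii) for that region. His proof treats one coordinate at a time, which is not possible for round cones or on curved spacetimes.

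The curvature quantity relevant to $c_2$ is
\begin{align}
\cR(v):=\Ric(v,v)+\frac{\nabla^3\tau(v,v,v)}{L_1(v)}-\frac32\Big(\frac{\nabla^2\tau(v,v)}{L_1(v)}\Big)^2,\qquad 0\ne v\in\C.\label{R}
\end{align}
For lightlike $v$, the last two terms form the Schwarzian derivative of $s\mapsto\tau(\exp(sv))$ at $s=0$.

\begin{theorem}\label{lower}
Every region $U$ satisfies $\lambda(U)>0$. If $K\in\R$ and $\cR\ge KL_2$ on the non-zero causal vectors over $U$, then
\begin{align*}
\lambda(U)\ge\frac{\pi^2}{D(U)^2}+\frac K2 .
\end{align*}
\end{theorem}

Unlike the Riemannian spectral gap, $\lambda(U)$ cannot be bounded below by comparing $g$ with a nearby metric. Example \ref{unstable} gives metrics converging to the Minkowski metric in $C^{1,\alpha}_{loc}$, for all $\alpha<1$, along which $\lambda(U)\to0$ on a fixed diamond.

The proof of Theorem \ref{lower} follows Klartag's needle decomposition \cite{Klartag}, which builds on \cite{CFM}, \cite{FM}. Lorentzian needle decompositions appear in \cite{CM}, \cite{BM} and \cite{Akdemir}, where they are associated with Lorentzian distance functions or with potentials of chronological transport problems. We have to treat arbitrary causally related densities, for which a potential need not exist \cite{KS}, and we give a complete proof in this setting.

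The next two theorems are our main results. They show that, in contrast with the Riemannian case, no collapse to a segment is needed to reach the lower bound.

\begin{theorem}\label{mink}
Let $M=\R^{1+n}$ be Minkowski space and $\tau=2x^0$, as in \cite[Section 4]{Metsch}. Then every region $U$ satisfies
\begin{align*}
\lambda(U)=\frac{\pi^2}{D(U)^2},
\end{align*}
and $D(U)$ is the supremum of $\tau(y)-\tau(x)$ over the lightlike segments $[x,y]\subseteq U$.
\end{theorem}

\begin{theorem}\label{slab}
Let $(M,g)$ and $\tau$ be arbitrary, and let $U$ be a region that meets $\{\tau=0\}$. Set $U_T:=U\cap\{|\tau|<T/2\}$. Then
\begin{align*}
\lim_{T\to0}\Big(\lambda(U_T)-\frac{\pi^2}{T^2}\Big)=\frac12\inf_\ell\Big\{\Ric(\ell,\ell)+\nabla^3\tau(\ell,\ell,\ell)-\frac32\,\nabla^2\tau(\ell,\ell)^2\Big\},
\end{align*}
where $\ell$ runs over the lightlike vectors with $d\tau(\ell)=1$ based in $U\cap\{\tau=0\}$.
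\end{theorem}

The mechanism behind both theorems is that causality alone can confine a current to a thin tube around a light ray, however wide the region is (Proposition \ref{lightray}). We do not determine $\lambda(U)$ for a general region of a curved spacetime. Theorem \ref{slab} is enough, however, to read off the null energy condition from the total cost.

\begin{corollary}\label{nec}
\begin{enumerate}[(i)]
\item For each $x_0\in M$ one can choose $\tau$ so that $\tau\circ\exp_{x_0}$ is linear near $0$. For such a choice, $\Ric(\ell,\ell)\ge0$ holds for all lightlike $\ell\in T_{x_0}M$ if and only if
\begin{align*}
\sup_{U\ni x_0}\ \lim_{T\to0}\big(\lambda(U_T)-\pi^2/T^2\big)\ge0 .
\end{align*}
\item Let $M=\R\times\Sigma$, $g=-(dx^0)^2+g_\Sigma$ with $g_\Sigma$ complete, and $\tau=2x^0$. Then $\lambda(U)\ge\pi^2/D(U)^2$ holds for all regions $U$ if and only if $\Ric_\Sigma\ge0$.
\end{enumerate}
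\end{corollary}

The plan of the paper is the following. Section 2 fixes the notation and lists the results we quote. Proposition \ref{equiv} is proved in Section 3. Section 4 contains the one-dimensional computations that produce $\cR$. In Section 5 we construct the needle decomposition and prove Theorem \ref{lower}. Section 6 contains the proofs of Theorems \ref{mink} and \ref{slab} and of Corollary \ref{nec}. A technical change of variables is deferred to the appendix.

\section{Preliminaries}

\heading{Spacetimes}

Throughout, $(M,g)$ is a smooth globally hyperbolic spacetime of signature $(-,+,\dots,+)$. We write $\C_x\subseteq T_xM$ for the closed future cone, including $0$, and $|v|_g:=\sqrt{|g(v,v)|}$. Causal, timelike and lightlike vectors and curves are always future-directed. We write $x\le y$ for $(x,y)\in J^+$, which includes the case $x=y$. The set $J^+$ is closed, $d$ is continuous and satisfies the reverse triangle inequality, and any two points $x\le y$ are joined by a maximizing geodesic \cite[Chapter 14]{ONeill}. If $x$ and $y$ lie in a region, so does this geodesic. Regions form a basis of the topology.

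We fix a complete Riemannian metric $h$ and a smooth function $\tau$ with
\begin{align}
d\tau(v)\ge\max\{2|v|_g,|v|_h\}\qquad\text{for all }v\in\C.\label{splitting}
\end{align}
Such a function exists by \cite{BS}, see \cite[Section 2]{Metsch}, and \eqref{splitting} is all that we require of it. Its level sets are spacelike. The function $L_1$ is convex on each $\C_x$ and satisfies $\frac12|v|_h\le L_1(v)\le d\tau(v)$. In particular, for each region $U$ the set
\begin{align*}
\cI_U:=\{v\in\C_x\mid x\in\overline U,\ L_1(v)=1\}
\end{align*}
is compact, and $\cR$ is continuous on it. The cost $c_1$ is lower semi-continuous and satisfies the triangle inequality. By \cite[Section 3]{Metsch}, every absolutely continuous curve $\gamma:[0,1]\to M$ with $\dot\gamma\in\C$ a.e.\ satisfies
\begin{align}
c_2(\gamma(0),\gamma(1))\le\int_0^1L_2(\dot\gamma)\,dt.\label{action}
\end{align}

\heading{Optimal transport}

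Two finite measures are \emph{causally related} if they have a coupling concentrated on $J^+$. We denote couplings by $\Pi$ and the norm of $L^2(U,m)$ by $\|\cdot\|$. We need three classical facts.

\begin{theorem}\label{known}
\begin{enumerate}[(i)]
\item Let $c\ge0$ be a lower semi-continuous cost on a Polish space, and suppose that the total cost of $\mu,\nu$ is finite. Then an optimal coupling exists. It is concentrated on a Borel set $\Gamma$ that is $c$-monotone: $\sum_{i=0}^rc(x_i,y_i)\le\sum_{i=0}^rc(x_{i+1},y_i)$ whenever $(x_i,y_i)\in\Gamma$ and $x_{r+1}=x_0$.
\item Let $U$ be a region and $0\le\rho_0,\rho_1\in L^2(U)$. Then $\rho_0m$ and $\rho_1m$ are causally related if and only if $\rho_0-\rho_1\in\cS(U)$.
\item Let $(\mu_t)_{t\in[0,1]}$ be a narrowly continuous family of measures of equal finite mass on a Euclidean space. Suppose that $\partial_t\mu_t+\dv(v_t\mu_t)=0$ and $\int_0^1\int|v_t|^2\,d\mu_t\,dt<\infty$. Then there is a measure on the absolutely continuous solutions of $\dot\gamma(t)=v_t(\gamma(t))$ whose marginal at each time $t$ is $\mu_t$.
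\end{enumerate}
\end{theorem}
\begin{proof}
For (i) and (iii), see Section 6.1 and Theorem 8.2.1 in \cite{AGS}. Part (ii) is Strassen's theorem \cite[Theorem 1]{KKO} for the closed partial order $\le$ on the Polish space $U$.
\end{proof}

\section{Causal functions and causal currents -- Proof of Proposition \ref{equiv}}

The proof adapts the Riemannian arguments of \cite{BB} and \cite{OV}. The step from (i) to (ii) is close to \cite[Section 7]{FP}, and a dynamical formulation for the costs $-d^q/q$ can be found in \cite{GRZ}. Since $\cS(U)$ is the polar of the convex cone $\K(U)$ in $L^2(U)$, we have
\begin{align}
\dist(f,\K(U))=\sup\Big\{\int_U\sigma f\,dm\mid\sigma\in\cS(U),\ \|\sigma\|\le1\Big\}.\label{polar}
\end{align}

\begin{proof}[Proof of Proposition \ref{equiv}]
\textbf{(i)$\Rightarrow$(ii).} Let $\sigma\in\cS(U)$ with $\|\sigma\|\le1$, and set $\rho_0:=1+\ep\sigma^+$ and $\rho_1:=1+\ep\sigma^-$. By Theorem \ref{known} and (i), there is a coupling $\Pi_\ep$ of $\rho_0m$ and $\rho_1m$ with $\int c_1^2\,d\Pi_\ep\le\ep^2/\lambda$.

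Let $x\le y$ be distinct points of $U$. Parametrize a maximizing geodesic between them so that $L_1(\dot\gamma)=1$. It is then defined on $[0,c_1(x,y)]$ and has $h$-speed at most $2$. As $|df|_-$ is uniformly continuous on $\overline U$, there is a bounded modulus of continuity $\omega$ with
\begin{align*}
f(x)-f(y)\le c_1(x,y)\big(|df|_-(x)+\omega(c_1(x,y))\big).
\end{align*}
Integrating with respect to $\Pi_\ep$ and dividing by $\ep$, we get
\begin{align*}
\int_U\sigma f\,dm\le\lambda^{-1/2}\Big(\big\||df|_-\big\|_{L^2(\rho_0m)}+\|\omega(c_1)\|_{L^2(\Pi_\ep)}\Big).
\end{align*}
The last norm tends to $0$ as $\ep\to0$, by Chebyshev's inequality. Now \eqref{polar} gives (ii).

\textbf{(ii)$\Rightarrow$(iii).} Let $\sigma\in\cS(U)$ and $R:=\lambda^{-1/2}\|\sigma\|$. Let $\mathcal J$ be the set of vector fields $J:U\to\C$ with $\|L_1(J)\|\le R$. It is convex, closed and bounded in $L^2$, hence weakly compact. So the functionals $f\mapsto-\int_Udf(J)\,dm$, $J\in\mathcal J$, form a convex set that is compact for pointwise convergence on $C^1(M)$. Taking for $J$ a multiple of $|df|_-\,v$, where $v$ is a measurable choice of maximizers in the definition of $|df|_-$, we find
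\begin{align*}
\max_{J\in\mathcal J}\Big(-\int_Udf(J)\,dm\Big)=R\,\big\||df|_-\big\|\ge\|\sigma\|\dist(f,\K(U))\ge\int_U\sigma f\,dm .
\end{align*}
By the Hahn--Banach theorem, $f\mapsto\int_U\sigma f\,dm$ is one of these functionals.

\textbf{(iii)$\Rightarrow$(i).} Let $\rho_0,\rho_1$ be as in the definition of $\lambda(U)$, and let $J$ be the field given by (iii) for $\sigma:=\rho_0-\rho_1$. Put $\rho_t:=(1-t)\rho_0+t\rho_1\ge1$. Embed $M$ as a closed submanifold of a Euclidean space. By \eqref{div}, the measures $\rho_tm$ on $U$ solve the continuity equation there with velocity $J/\rho_t$. Almost all curves in Theorem \ref{known}(iii) stay in $\overline U$ and have velocity in $\C$ a.e. Their end points define a coupling, so \eqref{action} yields
\begin{align*}
C(\rho_0m,\rho_1m)\le\int_0^1\!\!\int_U\frac{L_2(J)}{\rho_t}\,dm\,dt\le\lambda^{-1}\|\sigma\|^2 .&\qedhere
\end{align*}
\end{proof}

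\section{Densities along causal geodesics}

Both the upper and the lower bounds for $\lambda(U)$ will be expressed by a one-dimensional quantity. Dots denote derivatives in $t$, and primes denote derivatives in an affine parameter $s$.

\begin{definition}
For a smooth positive function $\rho$ on a bounded open interval $I$ we set
\begin{align*}
\lambda_\rho:=\inf\bigg\{\frac{\int_I\dot\jmath^{\,2}\rho^{-1}\,dt}{\int_Ij^2\rho^{-1}\,dt}\ \Big|\ 0\le j\in C_c^\infty(I),\ j\ne0\bigg\},\qquad Q_\rho:=\frac14\Big(\frac{d}{dt}\log\rho\Big)^2-\frac12\frac{d^2}{dt^2}\log\rho .
\end{align*}
\end{definition}

\begin{lemma}\label{oned}
Let $l$ be the length of $I$.
\begin{enumerate}[(i)]
\item We have $\pi^2/l^2+\inf Q_\rho\le\lambda_\rho\le\pi^2/l^2+\sup Q_\rho$.
\item If $\frac{d^2}{dt^2}\log\rho\le K_0$ for some $K_0\ge0$, then $\lambda_\rho\ge e^{-K_0l^2/8}\,\pi^2/l^2$.
\item The inequality $\lambda_\rho\int j^2/\rho\le\int\dot\jmath^{\,2}/\rho$ holds for every absolutely continuous $j\ge0$ on $\overline I$ that vanishes at both ends.
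\end{enumerate}
\end{lemma}
\begin{proof}
For $j=\sqrt\rho\,y$, an integration by parts gives $\int\dot\jmath^{\,2}/\rho=\int(\dot y^2+Q_\rho y^2)$. The first Dirichlet eigenvalue of $I$ is $\pi^2/l^2$ and has a positive eigenfunction. This proves (i). For (ii), let $t_0$ be the midpoint of $I$. The function $\tilde\rho:=\rho\,e^{-K_0(t-t_0)^2/2}$ is log-concave, so $Q_{\tilde\rho}\ge0$. Now use (i) and $\tilde\rho\le\rho\le e^{K_0l^2/8}\tilde\rho$. For (iii) we may assume that the right-hand side is finite. We apply the definition of $\lambda_\rho$ to mollifications of $(j-\ep)^+$ and let $\ep\to0$.
\end{proof}

\begin{lemma}\label{schwarz}
Let $\eta(s)$ be a non-constant causal geodesic and $\theta(s)$ a smooth function. Set
\begin{align*}
\alpha:=L_1(\eta'),\qquad\beta:=\alpha'/\alpha,\qquad e:=-\theta'-\Ric(\eta',\eta').
\end{align*}
Introduce the parameter $t=\int\alpha\,ds$, and put $\gamma(t):=\eta(s)$ and $\rho(t):=\alpha^{-1}\exp\int\theta\,ds$. Then $L_1(\dot\gamma)=1$ and
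\begin{align}
\nabla_t\dot\gamma&=-\nabla^2\tau(\dot\gamma,\dot\gamma)\,\dot\gamma,\label{ode}\\
\tfrac{d^2}{dt^2}\log\rho&=-\cR(\dot\gamma)+\alpha^{-2}\big(\tfrac12\beta^2-\beta\theta-e\big),\label{second}\\
Q_\rho&=\tfrac12\cR(\dot\gamma)+\alpha^{-2}\big(\tfrac12e+\tfrac14\theta^2\big).\label{Q}
\end{align}
\end{lemma}
\begin{proof}
Since $|\eta'|_g$ is constant, $\alpha'=\nabla^2\tau(\eta',\eta')$ and $\alpha''=\nabla^3\tau(\eta',\eta',\eta')$. As $\dot\gamma=\eta'/\alpha$, we obtain $\beta/\alpha=\nabla^2\tau(\dot\gamma,\dot\gamma)$, equation \eqref{ode}, and
\begin{align*}
\alpha^2\cR(\dot\gamma)=\cR(\eta')=\Ric(\eta',\eta')+\beta'-\tfrac12\beta^2 .
\end{align*}
Moreover,
\begin{align*}
\tfrac d{dt}\log\rho=\alpha^{-1}(\theta-\beta),\qquad\tfrac{d^2}{dt^2}\log\rho=\alpha^{-2}\big(\theta'-\beta'-\beta(\theta-\beta)\big).
\end{align*}
This gives \eqref{second}. In $Q_\rho$ the terms $\beta\theta$ and $\beta^2$ cancel, which leaves \eqref{Q}.
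\end{proof}

\section{Needle decomposition -- Proof of Theorem \ref{lower}}

In this section we fix a region $U$ and write $D:=D(U)$. We also fix $K_U\ge0$ such that
\begin{align*}
-\cR(v)+\tfrac{n+2}4\,\nabla^2\tau(v,v)^2\le K_U\qquad\text{for all }v\in\cI_U .
\end{align*}

\begin{definition}
A \emph{needle} in $U$ is a pair $(\gamma,\rho)$ of the following kind. The curve $\gamma:(a,b)\to U$ is a timelike geodesic, maximizing between any two of its points and reparametrized so that $L_1(\dot\gamma)=1$. The function $\rho:(a,b)\to(0,\infty)$ is smooth and satisfies
\begin{align}
Q_\rho\ge\tfrac12\cR(\dot\gamma)\qquad\text{and}\qquad\tfrac{d^2}{dt^2}\log\rho\le K_U .\label{needle}
\end{align}
\end{definition}

Along a needle we have $c_1(\gamma(t_1),\gamma(t_2))=t_2-t_1$ for $t_1<t_2$. Hence its length $b-a$ is at most $D$. Our needles will be transport rays of potentials for $c_1$.

\begin{definition}
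A bounded Borel function $w:U\to\R$ is \emph{steep} if $w(y)-w(x)\ge d(x,y)$ whenever $x\le y$. A timelike geodesic $\eta$ in $U$ with $|\eta'|_g=1$ is \emph{calibrated} if the non-decreasing function $w(\eta(s))-s$ is constant. A \emph{ray} is a calibrated geodesic on an open interval that has no calibrated extension to a larger open interval. Its \emph{end points} are its limits at the ends of the interval, when they exist.
\end{definition}

Calibrated geodesics are maximizing, and their parameter intervals are bounded. We identify rays that differ by a shift of the parameter. The next lemma is proved in the appendix.

\begin{lemma}\label{disint}
Let $w$ be steep. Its rays are pairwise disjoint, their union $\cT$ is a Borel set, and their end points form an $m$-null set. The rays can be listed as $\eta_z:I_z\to U$, $z\in Z$, where $Z$ is a countable disjoint union of Borel subsets of $\R^n$, in such a way that the following holds.
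\begin{enumerate}[(i)]
\item The map $(s,z)\mapsto\eta_z(s)$ is a Borel isomorphism from the Borel set $\{(s,z)\mid s\in I_z\}$ onto $\cT$.
\item There is a measurable function $A_z(s)\ge0$ such that, for all Borel functions $F\ge0$,
\begin{align*}
\int_\cT F\,dm=\int_Z\int_{I_z}F(\eta_z(s))A_z(s)\,ds\,dz .
\end{align*}
\item For a.e.\ $z$ the function $A_z$ is smooth and positive, and $\theta:=A_z'/A_z$ satisfies the Raychaudhuri inequality $\theta'+\theta^2/n+\Ric(\eta_z',\eta_z')\le0$.
\end{enumerate}
\end{lemma}

We also have to discard lightlike transport. The square root argument used for this goes back to \cite[Theorem 2.12]{KS}; see also \cite[Section 4]{Metsch}.

\begin{lemma}\label{nonull}
Let $w$ be steep. The set of $x\in U$ for which there is $y\in U$ with $x\le y$, $x\ne y$ and $w(x)=w(y)$ is $m$-null.
\end{lemma}
\begin{proof}
Fix a complete smooth timelike vector field $Y$, and let $x_\delta$ be the image of $x$ under its flow at time $-\delta$. Along each flow line $w$ is monotone, so it has a finite derivative a.e. By Fubini's theorem, the Borel set
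\begin{align*}
B:=\{x\in U\mid i\,(w(x)-w(x_{1/i}))\to\infty\text{ as }i\to\infty\}
\end{align*}
is null. Let $x,y$ be as in the statement. Then $d(x,y)=0$, and $w$ is constant on a lightlike geodesic from $x$ to $y$. Moving $y$ along this geodesic, we may assume that it lies in a convex normal neighborhood of $x$ and that $\ell:=\exp_x^{-1}(y)$ is lightlike. The smooth function $p\mapsto-g(\exp_p^{-1}y,\exp_p^{-1}y)$ vanishes at $x$ and has differential $2g(\ell,\cdot)$ there. Since $g(\ell,Y)<0$, there is $c>0$ such that $x_\delta\le y$ and $d(x_\delta,y)^2\ge c\delta$ for small $\delta>0$. Therefore $w(x)-w(x_\delta)=w(y)-w(x_\delta)\ge\sqrt{c\delta}$, and $x\in B$.
\end{proof}

\begin{proposition}\label{decomp}
Every $\sigma\in\cS(U)$ is an $L^2$-limit of Borel functions $\bar\sigma$ with the following property. There are a Borel set $\cT\subseteq U$, outside of which $\bar\sigma=0$ a.e., a $\sigma$-finite measure space $(Z,dz)$, and needles $(\gamma_z,\rho_z)$ on intervals $(a_z,b_z)$ such that
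\begin{align}
\int_\cT F\,dm=\int_Z\int_{a_z}^{b_z}F(\gamma_z)\,\rho_z\,dt\,dz\qquad\text{for all Borel functions }F\ge0,\label{fubini}
\end{align}
and such that, for a.e.\ $z$,
\begin{align}
j_z(t):=\int_{a_z}^t\bar\sigma(\gamma_z)\,\rho_z\ge0\quad\text{for all }t,\qquad j_z(b_z)=0 .\label{balance}
\end{align}
\end{proposition}
\begin{proof}
We may assume $\sigma\ne0$. The measures $\mu:=\sigma^+m$ and $\nu:=\sigma^-m$ are mutually singular, and they are causally related by Theorem \ref{known}(ii).
\medskip

\noindent\textbf{Step 1: Truncating the cost.} For $k>D$ consider $\kappa:=\min\{c_1,k\}$ on $U\times U$. This cost equals $c_1$ on $J^+$ and $k$ elsewhere. It is lower semi-continuous and satisfies the triangle inequality. Let $\Pi$ be a $\kappa$-optimal coupling of $\mu$ and $\nu$. Comparison with a coupling concentrated on $J^+$ shows that $\Pi$ gives mass at most $D\mu(U)/k$ to the complement of $J^+$. Let $\Pi_k$ be the restriction of $\Pi$ to $J^+$. Its marginals have the form $\sigma_k^+m\le\mu$ and $\sigma_k^-m\le\nu$ for a Borel function $\sigma_k$. We have $|\sigma_k|\le|\sigma|$ and $\sigma_k\to\sigma$ in $L^1$, hence in $L^2$. We fix $k$ and show that $\bar\sigma:=\sigma_k$ has the required property.
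\medskip

\noindent\textbf{Step 2: A bounded potential.} By Theorem \ref{known}(i) and Lusin's theorem, $\Pi$ is concentrated on a $\kappa$-monotone set $\Gamma$ which is an increasing union of compact sets on each of which $\kappa$ is continuous. Fix $(x_0,y_0)\in\Gamma$ and use Rockafellar's formula
\begin{align*}
\varphi(x):=\sup\Big\{\sum_{i=0}^r\big(\kappa(x_i,y_i)-\kappa(x_{i+1},y_i)\big)\ \Big|\ r\ge0,\ (x_i,y_i)_{1\le i\le r}\subseteq\Gamma,\ x_{r+1}=x\Big\}.
\end{align*}
If we fix $r$ and restrict the chains to one of the compact sets, the supremum is upper semi-continuous in $x$. Hence $\varphi$ is Borel. Monotonicity gives $\varphi(x_0)=0$, and the triangle inequality gives $\varphi(y)\le\varphi(x)+\kappa(x,y)$ for all $x,y$. In particular $|\varphi|\le k$. If $(x,y)\in\Gamma$, appending this pair to a chain shows that $\varphi(y)\ge\varphi(x)+\kappa(x,y)$. Consequently $w:=\tau-\varphi$ is steep, and
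\begin{align}
w(y)-w(x)=d(x,y)\qquad\text{for }\Pi_k\text{-a.e.\ }(x,y).\label{calib}
\end{align}

\noindent\textbf{Step 3: The needles.} Apply Lemma \ref{disint} to $w$. For a.e.\ $z$, Lemma \ref{schwarz} turns $(\eta_z,A_z)$ into a pair $(\gamma_z,\rho_z)$ with $\rho_z\,dt=A_z\,ds$. This gives \eqref{fubini}. The Raychaudhuri inequality says that $e\ge\theta^2/n$. Therefore \eqref{Q} implies the first inequality in \eqref{needle}. The second one follows from \eqref{second}, since $-\beta\theta-\theta^2/n\le n\beta^2/4$ and $\beta/\alpha=\nabla^2\tau(\dot\gamma,\dot\gamma)$.
\medskip

\noindent\textbf{Step 4: Mass balance.} Since $\mu\perp\nu$, the measure $\Pi_k$ does not charge the diagonal. By \eqref{calib} and Lemma \ref{nonull}, we have $d(x,y)>0$ for $\Pi_k$-a.e.\ $(x,y)$. A maximizing geodesic from $x$ to $y$ is then calibrated, so its interior is contained in a ray. The end points of rays form a null set, and both marginals of $\Pi_k$ are absolutely continuous. Thus, for $\Pi_k$-a.e.\ $(x,y)$, the two points lie on the same ray, with $x$ before $y$.

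It follows that $\bar\sigma=0$ a.e.\ outside $\cT$, and that
\begin{align*}
\int_\cT F\bar\sigma\,dm=\int\big(F(x)-F(y)\big)\,d\Pi_k(x,y)\ge0
\end{align*}
for every bounded Borel function $F$ on $\cT$ that is non-increasing along rays. In the coordinates $(s,z)$, take $F=\mathbf 1_{\{s<q\}}\mathbf 1_{Z'}(z)$ and $F=\pm\mathbf 1_{Z'}(z)$, with $q\in\mathbb Q$ and $Z'\subseteq Z$ Borel. As $j_z$ is continuous for a.e.\ $z$, this proves \eqref{balance}.
\end{proof}

\begin{corollary}\label{local}
If $\Lambda>0$ and $\lambda_\rho\ge\Lambda$ for every needle $(\gamma,\rho)$ in $U$, then $\lambda(U)\ge\Lambda$.
\end{corollary}
\begin{proof}
Let $f\in C^1(M)$, and let $\bar\sigma$ be as in Proposition \ref{decomp}. For a.e.\ $z$, we integrate by parts and use \eqref{balance} and Lemma \ref{oned}(iii):
\begin{align*}
\int(\bar\sigma f)(\gamma_z)\,\rho_z\,dt&=-\int j_z\,df(\dot\gamma_z)\,dt\le\int j_z\,|df|_-(\gamma_z)\,dt\\
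&\le\Big(\frac1\Lambda\int\bar\sigma^2(\gamma_z)\,\rho_z\,dt\Big)^{1/2}\Big(\int|df|_-^2(\gamma_z)\,\rho_z\,dt\Big)^{1/2}.
\end{align*}
By \eqref{fubini} and the Cauchy--Schwarz inequality, $\int_U\bar\sigma f\,dm\le\Lambda^{-1/2}\|\bar\sigma\|\,\||df|_-\|$. This estimate passes to every $\sigma\in\cS(U)$. We conclude with \eqref{polar} and Proposition \ref{equiv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
By \eqref{needle} and Lemma \ref{oned}(ii), every needle satisfies $\lambda_\rho\ge e^{-K_UD^2/8}\pi^2/D^2>0$. If $\cR\ge KL_2$, then \eqref{needle} and Lemma \ref{oned}(i) also give $\lambda_\rho\ge\pi^2/D^2+K/2$. Both claims now follow from Corollary \ref{local}.
\end{proof}

\section{Light rays and the value of the constant}

We turn to upper bounds. If a causal function takes the same mean value on two causally related measures, no mass can cross its level sets. Where these level sets are lightlike, the mass must follow their generators. The next proposition exploits this.

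\begin{proposition}\label{lightray}
Let $U$ be a region, and let $u\in C^1(M)$ satisfy $du\ge0$ on $\C_x$ for all $x\in U$. Suppose that, on an open set $W\subseteq U$, the function $u$ is smooth and $N:=-\nabla u$ is non-zero and lightlike. Let $\gamma:(a,b)\to W$ be an integral curve of $X:=N/d\tau(N)$, and let $\rho>0$ solve $\frac d{dt}\log\rho=(\dv X)(\gamma)$. Then
\begin{align*}
\lambda(U)\le\lambda_\rho .
\end{align*}
\end{proposition}
\begin{proof}
Let $0\le j\in C_c^\infty((a,b))$, and choose $a<a'<b'<b$ with $\supp j\subseteq(a',b')$. Since $d\tau(X)=1$, we can flow a small piece of a level set of $\tau$ along $X$ to obtain coordinates $(t,z)\in(a',b')\times B$ on an open subset of $W$. Here $B\subseteq\R^n$ is a ball around $0$, $X=\partial_t$, and $\gamma(t)=(t,0)$. In these coordinates $m=\rho(t,z)\,dt\,dz$ with $\partial_t\log\rho=\dv X$. So $\rho(\cdot,0)$ is a constant multiple of the function in the statement.

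Take $0\le\chi\in C_c^\infty(B)$ and set $\sigma:=\dot\jmath(t)\chi(z)/\rho(t,z)$, extended by zero. Causal functions are non-decreasing in $t$, so $\sigma\in\cS(U)$. Let $J$ satisfy \eqref{div} with $\lambda=\lambda(U)$.
\medskip

\noindent\textbf{Claim:} $L_1(J)\ge j\chi/\rho$ a.e.\ on $(a',b')\times B$.

\noindent\textbf{Proof of claim:} The function $u$ is constant along $X$, so $\int_U\sigma u\,dm=0$. Taking $f=u$ in \eqref{div} gives $\int_Udu(J)\,dm=0$. The integrand is non-negative, so $g(N,J)=0$ a.e.\ on $W$. A causal vector orthogonal to $N$ is a multiple of $N$. Thus $J=(k/\rho)X$ on $(a',b')\times B$, for some function $k\ge0$. Testing \eqref{div} with functions supported in this set yields $\partial_t(k-j\chi)=0$ in the sense of distributions. Hence $k-j\chi$ depends only on $z$. It is non-negative because $j$ vanishes near $a'$. Finally, $L_1(X)=1$.\hfill\checkmark
\medskip

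The claim and \eqref{div} give
\begin{align*}
\lambda(U)\iint\frac{j^2\chi^2}{\rho}\,dt\,dz\le\lambda(U)\int_UL_2(J)\,dm\le\iint\frac{\dot\jmath^{\,2}\chi^2}{\rho}\,dt\,dz .
\end{align*}
It remains to let $\chi^2\,dz$ converge to the Dirac measure at $0$.
\end{proof}

\heading{Proof of Theorem \ref{mink}}

\begin{proof}
The function $\tau=2x^0$ satisfies \eqref{splitting} for the Euclidean metric $h$, and $\cR=0$. So Theorem \ref{lower} gives $\lambda(U)\ge\pi^2/D(U)^2$.

Let $D_0$ be the supremum of the $\tau$-durations of the lightlike segments in $U$. Consider such a segment, of duration $l$ and direction $(1,\omega)$ with $|\omega|=1$. Proposition \ref{lightray} applies with $W=U$ and $u(x)=x^0-\sum_{i=1}^n\omega^ix^i$. The field $X$ is constant, so $\rho$ is constant and $\lambda(U)\le\pi^2/l^2$. Hence $\lambda(U)\le\pi^2/D_0^2$.

It remains to show that $D_0=D(U)$. Clearly $D_0\le D(U)$. Let $x\le y$ be distinct points of $U$, and write $y-x=(p,q\omega)$ with $0\le q\le p$ and $|\omega|=1$. The point $z:=x+\frac{p+q}2(1,\omega)$ satisfies $y-z=\frac{p-q}2(1,-\omega)\in\C$. By causal convexity, the lightlike segment $[x,z]$ lies in $U$. Its duration is
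\begin{align*}
\tau(z)-\tau(x)=p+q\ge2p-\sqrt{p^2-q^2}=c_1(x,y),
\end{align*}
because $\sqrt{p^2-q^2}\ge p-q$. Thus $D_0\ge D(U)$.
\end{proof}

The last step depends on the factor $2$ in $\tau=2x^0$, which is the smallest factor allowed by \eqref{splitting}.

\heading{Proof of Theorem \ref{slab}}

On a curved spacetime we need a substitute for the linear function used above. In a thin slab, a local solution of the eikonal equation can be extended to a causal function.

\begin{lemma}\label{optical}
Let $\tau(x_0)=0$, and let $\ell\in T_{x_0}M$ be non-zero and lightlike. There are $\ep>0$ and $u\in C^1(M)$ with the following properties.
\begin{enumerate}[(i)]
\item $du\ge0$ on $\C_x$ whenever $|\tau(x)|<\ep/2$.
\item Near $x_0$, the function $u$ is smooth and $N:=-\nabla u$ is lightlike. Moreover, $N(x_0)=\ell$ and $\nabla N(x_0)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose normal coordinates $y^0,\dots,y^n$ at $x_0$, for an orthonormal frame, in which $\ell=a(\partial_0+\partial_1)$ with $a>0$. The hypersurface $\{y^0=0\}$ is transversal to $\ell$. The method of characteristics therefore gives a smooth solution of $g(\nabla u_0,\nabla u_0)=0$ on a neighborhood $W_0$ of $x_0$, with $u_0=-ay^1$ on $\{y^0=0\}$ and $\nabla u_0(x_0)=-\ell$. After shrinking $W_0$, the field $-\nabla u_0$ is non-zero and future-directed, so $du_0\ge0$ on $\C$. The Hessian $\nabla^2u_0(x_0)$ vanishes on pairs of vectors tangent to $\{y^0=0\}$. Differentiating the equation shows that $\ell$ lies in its kernel. Hence $\nabla^2u_0(x_0)=0$.

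Take $0\le\chi\in C_c^\infty(W_0)$ with $\chi=1$ near $x_0$. Take a smooth function $\zeta$, compactly supported in the interior of $\{\chi=1\}$, with $\zeta=1$ near $x_0$. Choose $\ep>0$ with $2\ep|d\zeta|_h\le1$. By \eqref{splitting}, the function $\tau_\ep:=\tau+\ep(1-2\zeta)$ satisfies $d\tau_\ep\ge0$ on $\C$. For a constant $b>0$ set
\begin{align*}
u:=\chi u_0+b\,(\tau_\ep^+)^2\in C^1(M).
\end{align*}
Near $x_0$ we have $\tau_\ep<0$ and $u=u_0$, which proves (ii). Outside $\supp d\chi$ we have $du=\chi\,du_0+2b\,\tau_\ep^+d\tau_\ep\ge0$ on $\C$. On $\supp d\chi\cap\{|\tau|<\ep/2\}$ we have $\tau_\ep>\ep/2$ and $d\tau_\ep=d\tau$. There,
\begin{align*}
du(v)\ge d(\chi u_0)(v)+b\ep|v|_h\ge0\qquad\text{for }v\in\C,
\end{align*}
provided that $b$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{slab}]
Each $U_T$ is a region. Let $\cR_0$ be the infimum in the statement. It equals the infimum of $\cR(\ell)$ over the same vectors $\ell$.
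\medskip

\noindent\textbf{Step 1: The upper bound.} Let $x_0\in U\cap\{\tau=0\}$, and let $\ell\in T_{x_0}M$ be lightlike with $d\tau(\ell)=1$. Take $u$ and $N$ from Lemma \ref{optical}. Let $\gamma$ be the integral curve of $X=N/d\tau(N)$ with $\gamma(0)=x_0$, so that $\tau(\gamma(t))=t$, and let $\frac d{dt}\log\rho=(\dv X)(\gamma)$. For small $T$, Proposition \ref{lightray} applies to $U_T$ and $\gamma|_{(-T/2,T/2)}$. Together with Lemma \ref{oned}(i) it gives
\begin{align}
\lambda(U_T)\le\frac{\pi^2}{T^2}+\sup_{|t|<T/2}Q_\rho(t).\label{up}
\end{align}
Since $N$ is a lightlike gradient, $\nabla_NN=0$. Along its integral curve $\eta$ through $x_0$ we put $\theta:=\dv N$. In the notation of Lemma \ref{schwarz} we have $\alpha=d\tau(N)$ and $\dv X=(\theta-\beta)/\alpha$, so $\rho$ is the density of that lemma. Taking the divergence of $\nabla_NN=0$ gives
\begin{align*}
\theta'+\operatorname{tr}\big((\nabla N)^2\big)+\Ric(N,N)=0 .
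\end{align*}
Hence $\theta=e=0$ at $x_0$, and \eqref{Q} shows that $Q_\rho(0)=\frac12\cR(\ell)$. We let $T\to0$ in \eqref{up} and then take the infimum over $\ell$. This yields $\limsup_{T\to0}(\lambda(U_T)-\pi^2/T^2)\le\cR_0/2$.
\medskip

\noindent\textbf{Step 2: The lower bound.} Let $T_k\to0$, and let $(\gamma_k,\rho_k)$ be needles in $U_{T_k}$, of lengths $l_k$. By Corollary \ref{local}, it suffices to show that $\liminf_k(\lambda_{\rho_k}-\pi^2/T_k^2)\ge\cR_0/2$. Passing to a subsequence, we may assume that this lower limit is a limit and is not $+\infty$. Integrating $d\tau(\dot\gamma_k)=1+|\dot\gamma_k|_g$ gives
\begin{align}
l_k+\int|\dot\gamma_k|_g\,dt\le T_k.\label{budget}
\end{align}
By \eqref{needle} and Lemma \ref{oned}(i),
\begin{align}
\lambda_{\rho_k}-\frac{\pi^2}{T_k^2}\ge\Big(\frac{\pi^2}{l_k^2}-\frac{\pi^2}{T_k^2}\Big)+\frac12\inf_t\cR(\dot\gamma_k(t)).\label{low}
\end{align}
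The bracket is non-negative. It is also bounded above, because $\cR$ is bounded on $\cI_U$. Hence $l_k/T_k\to1$. For large $k$, the function $\tau$ therefore increases by more than $T_k/2$ along $\gamma_k$, so $\gamma_k$ passes through a point $x_k\in U\cap\{\tau=0\}$. Let $v_k$ be its velocity at $x_k$.

By \eqref{ode}, the curves $\dot\gamma_k$ in the compact set $\cI_U$ are uniformly Lipschitz. Since $l_k\to0$, the oscillations of $\cR$ and of $|\cdot|_g$ along them tend to $0$. By \eqref{budget}, the mean value of $|\dot\gamma_k|_g$ is at most $T_k/l_k-1$. It follows that $|v_k|_g\to0$.

Write $v_k=p_k(n_k+\xi_k)$, where $n_k$ is the future unit normal to $\{\tau=0\}$ at $x_k$ and $\xi_k\perp n_k$. The numbers $p_k$ are bounded and bounded away from $0$, so $|\xi_k|_g\to1$. Also $d\tau(v_k)\to1$. Let $\ell_k$ be the multiple of $n_k+\xi_k/|\xi_k|_g$ with $d\tau(\ell_k)=1$. It is lightlike, and $|v_k-\ell_k|_h\to0$. Therefore
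\begin{align*}
\inf_t\cR(\dot\gamma_k(t))=\cR(\ell_k)+o(1)\ge\cR_0+o(1),
\end{align*}
and \eqref{low} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{nec}]
(i) Start with any $\tau$ satisfying \eqref{splitting} and $\tau(x_0)=0$. Near $x_0$ set $\tau_0:=d_{x_0}\tau\circ\exp_{x_0}^{-1}$. The difference $\tau_0-\tau$ and its differential vanish at $x_0$. So there is a cutoff function $\chi$, equal to $1$ near $x_0$, with $|d(\chi(\tau_0-\tau))|_h\le\frac12$. The function $\tilde\tau:=2(\tau+\chi(\tau_0-\tau))$ satisfies $d\tilde\tau(v)\ge2d\tau(v)-|v|_h\ge d\tau(v)$ on $\C$, and it has the required form near $x_0$.

For such a time function, $\cR(v)=\Ric(v,v)$ on $\C_{x_0}\setminus\{0\}$. Since $x_0$ lies in arbitrarily small regions and $\cR$ is continuous, Theorem \ref{slab} shows that the supremum in (i) equals $\frac12\min\Ric(\ell,\ell)$. The minimum is taken over the lightlike $\ell\in T_{x_0}M$ with $d\tau(\ell)=1$.

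(ii) Here $\nabla^2\tau=0$, so $\cR(v)=\Ric_\Sigma(\xi,\xi)$, where $\xi$ is the spatial part of $v$. One implication is Theorem \ref{lower}. The other follows from Theorem \ref{slab}, because $D(U_T)\le T$.
\end{proof}

We close with the example announced in the introduction.

\begin{example}\label{unstable}
On $\R^{1+2}$, with $\tau=2x^0$ and $\ep_k:=e^{-k}$, consider the metrics
\begin{align*}
g_k:=-(dx^0)^2+b_k(x^2)^2(dx^1)^2+(dx^2)^2,\qquad b_k(y):=1+k^2\ep_k\Big(\sqrt{\ep_k^2+y^2}-\ep_k\Big).
\end{align*}
We have $|b_k'|\le k^2\ep_k$ and $0<b_k''\le k^2=b_k''(0)$. So $g_k$ converges to the Minkowski metric in $C^{1,\alpha}_{loc}$ for every $\alpha<1$. Since $b_k\ge1$, the cones of $g_k$ lie inside the Minkowski cones. Hence $g_k$ is globally hyperbolic, \eqref{splitting} holds, and $U:=\{|x^0|+|(x^1,x^2)|<3\}$ is a region for every $g_k$.

The spatial metric is complete and has Gauss curvature $-b_k''/b_k<0$. Therefore the signed distance $r$ from the geodesic $\{x^1=0\}$ is smooth on the whole plane. The line $\{x^2=0\}$ is a perpendicular geodesic along which the curvature is $-k^2$. On it we have $r=x^1$ and $\Delta r=k\tanh(kx^1)$. Proposition \ref{lightray} applies with $u=x^0-r$, the curve $\gamma(t)=(t/2,t/2,0)$ for $|t|<3$, and $\rho(t)=\cosh(kt/2)$. Fix $0\le j\in C_c^\infty((-3,3))$ with $j=1$ on $[-2,2]$. The constant $\lambda(U)$ of the metric $g_k$ is then at most
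\begin{align*}
\frac{\cosh(k/2)}{2\cosh k}\int\dot\jmath^{\,2}\,dt,
\end{align*}
which tends to $0$ as $k\to\infty$.
\end{example}

\section{Appendix}

Here we prove Lemma \ref{disint}, following the Riemannian scheme of \cite{CFM}, \cite{FM}, \cite{Klartag}. We fix a region $U$ and a steep function $w$ on it. Note that $w$ need not be continuous.

\subsection{Regularity of a steep function along its rays}

We will use the following observation twice. Suppose that a function differs from an affine function by at most $C|y-x|^2$, and from a second affine function by at most $C|y-\tilde x|^2$, for all $y$ in the ball of radius $|x-\tilde x|>0$ around $x$. Then the two affine functions differ by at most $5C|x-\tilde x|^2$ on this ball, and so
\begin{align}
\text{their slopes differ by at most }5C|x-\tilde x|.\label{slopes}
\end{align}

\begin{lemma}\label{regular}
Let $\eta$ be a ray and $x=\eta(s)$, and fix a chart around $x$. For every sufficiently small $\delta>0$ there are constants $C,r>0$ and a neighborhood $\mathcal N$ of $\eta'(s)$ in $TM$ with the following property. If $\tilde\eta:[-\delta,\delta]\to U$ is calibrated, $\tilde x:=\tilde\eta(0)$ and $v:=\tilde\eta'(0)\in\mathcal N$, then, in the chart,
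\begin{align}
|w(y)-w(\tilde x)+g_{\tilde x}(v,y-\tilde x)|&\le C|y-\tilde x|^2\quad\text{for }|y-\tilde x|\le r,\label{taylor}\\
|v-\eta'(s)|&\le C|\tilde x-x|.\label{lip}
\end{align}
In particular, $w$ is differentiable at $x$ with $\nabla w(x)=-\eta'(s)$, and distinct rays are disjoint.
\end{lemma}
\begin{proof}
Work in a convex normal neighborhood of $x$. The function $\hat d(p,q):=|\exp_p^{-1}q|_g$ is smooth where $\exp_p^{-1}q$ is timelike, and there $\hat d\le d$. If $\delta$ is small, $v$ is close to $\eta'(s)$ and $y$ is close to $x$, steepness gives
\begin{align*}
\hat d(\tilde\eta(-\delta),y)-\delta\le w(y)-w(\tilde x)\le\delta-\hat d(y,\tilde\eta(\delta)).
\end{align*}
Both bounds are smooth in $(v,y)$ and vanish at $y=\tilde x$. By the Gauss lemma, both have differential $-g(v,\cdot)$ at that point. Taylor's formula gives \eqref{taylor}. In particular, $w$ is differentiable at $\tilde x$ and $v=-\nabla w(\tilde x)$. After shrinking $\mathcal N$ and enlarging $C$, the estimate \eqref{lip} follows from \eqref{slopes}.
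\end{proof}

\subsection{Proof of Lemma \ref{disint}}

\begin{proof}
\textbf{Step 1: Lipschitz parametrizations.} Every ray meets a level set $\{\tau=q\}$ with $q\in\mathbb Q$, and it meets each level set at most once. Cover the spacelike hypersurfaces $U\cap\{\tau=q\}$, $q\in\mathbb Q$, by countably many chart domains $\Sigma$, each identified with $\R^n$. Fix one of them and $i\in\mathbb N$. Let $E$ be the set of $z\in\Sigma$ for which there is a covector $p_z$ with
\begin{align*}
|w(y)-w(z)-p_z(y-z)|\le i\,|y-z|^2\qquad\text{for all }y\in\Sigma .
\end{align*}
By \eqref{taylor} and the boundedness of $w$, every ray meets one of these countably many sets $E$.

Since $w$ is bounded, so are the $p_z$. If $z_k\in E$ and $z_k\to z$, the choice $y=z$ shows that $w(z_k)\to w(z)$, and passing to the limit along a subsequence gives $z\in E$. So $E$ is closed. By \eqref{slopes}, the map $z\mapsto p_z$ is Lipschitz on $E$. Whitney's extension theorem \cite[Chapter VI, Theorem 4]{Stein} provides $\psi\in C^{1,1}(\Sigma)$ with $d_z\psi=p_z$ on $E$. For $z\in\Sigma$, let $V(z)\in T_zM$ be the unique unit timelike vector with $-g(V(z),\cdot)=d_z\psi$ on $T_z\Sigma$. Then $V$ is locally Lipschitz, and so is
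\begin{align*}
\Phi(s,z):=\exp_z(sV(z))
\end{align*}
on its open domain. If a ray passes through $z\in E$, its velocity there is $V(z)$, by Lemma \ref{regular}.

Let $G$ be the set of $(s,z)\in\R\times E$ for which there are rational numbers $s_1<\min\{0,s\}$ and $s_2>\max\{0,s\}$ such that $\Phi(s_1,z)$ and $\Phi(s_2,z)$ are defined, lie in $U$, and satisfy
\begin{align*}
w(\Phi(s_2,z))-w(\Phi(s_1,z))=s_2-s_1 .
\end{align*}
This set is Borel. Its non-empty slices $I_z$ are exactly the parameter intervals of the rays $\eta_z=\Phi(\cdot,z)$ that meet $E$. As rays are disjoint, $\Phi$ is injective on $G$. By the Lusin--Souslin theorem, it is a Borel isomorphism onto the Borel set $\Phi(G)$.

Enumerate the countably many pairs $(\Sigma,i)$. From each set $\{z\mid(0,z)\in G\}$ remove the points that lie on rays belonging to an earlier pair, and let $Z$ be the disjoint union of what remains. This proves (i). The area formula gives (ii), with $A_z(s)$ the Jacobian of $\Phi$ with respect to $m$.

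A geodesic that has a limit at a finite parameter extends beyond it. Hence the end points lie in the images, under the maps $\Phi$, of the graphs of the Borel functions $z\mapsto\inf I_z$ and $z\mapsto\sup I_z$. These graphs are null sets, and so are their locally Lipschitz images.
\medskip

\noindent\textbf{Step 2: The Jacobian is positive.} We work with one pair $(\Sigma,i)$. For rational numbers $s_1<0<s_2$ let $Z':=\{z\mid[s_1,s_2]\subseteq I_z\}$. Let $z\in Z'$ be a density point of $Z'$ at which $d\psi$, and hence $V$, is differentiable. We show that $D\Phi(s,z)$ is injective for every $s\in(s_1,s_2)$. As there are only countably many sets $Z'$, this proves that $A_z>0$ on $I_z$ for a.e.\ $z$.

Suppose that $D\Phi(s,z)(a,\xi)=0$. Choose $z_\ep\in Z'$ with $z_\ep=z+\ep\xi+o(\ep)$. Then $\Phi(s+\ep a,z_\ep)-\Phi(s,z)=o(\ep)$. For some $\delta>0$ and all small $\ep$, the geodesics $\Phi(s+\ep a+\cdot\,,z_\ep)$ are calibrated on $[-\delta,\delta]$, and their initial velocities converge to $\eta_z'(s)$. By \eqref{lip}, these velocities differ from $\eta_z'(s)$ by $o(\ep)$. Applying the geodesic flow for time $-s$, we obtain $\Phi(\ep a,z_\ep)-z=o(\ep)$. This means that $aV(z)+\xi=0$. Since $V(z)$ is transversal to $\Sigma$, we get $a=0$ and $\xi=0$.
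\medskip

\noindent\textbf{Step 3: The Raychaudhuri inequality.} Let $z$ be a point at which $d\psi$ is differentiable and for which $A_z>0$. The fields $Y_k:=\partial_{z^k}\Phi(\cdot,z)$ are Jacobi fields along $\eta_z$. As $V$ has unit length, the constants $g(Y_k',\eta_z')$ vanish. So the components $Y_k^\perp$ normal to $\eta_z'$ are Jacobi fields with derivatives $Y_k'$. In a parallel orthonormal frame of the spacelike bundle $(\eta_z')^\perp$ we have $A_z=|\det(Y_1^\perp,\dots,Y_n^\perp)|$. In particular, $A_z$ is smooth.

Define an endomorphism $B$ of $(\eta_z')^\perp$ by $BY_k^\perp=Y_k'$. The Wronskians $g(Y_k',Y_l)-g(Y_k,Y_l')$ are constant. At $s=0$ they equal
\begin{align*}
\partial_k\big(g(V,\partial_l)\big)-\partial_l\big(g(V,\partial_k)\big)=-\partial_k\partial_l\psi+\partial_l\partial_k\psi=0 .
\end{align*}
Hence $B$ is symmetric. We have $\theta=\operatorname{tr}B$, and the Jacobi equation gives
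\begin{align*}
\theta'=-\Ric(\eta_z',\eta_z')-\operatorname{tr}(B^2)\le-\Ric(\eta_z',\eta_z')-\theta^2/n .
\end{align*}
This proves (iii).
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Akdemir} A. Akdemir, \emph{Monge's transport problem in synthetic Lorentzian spacetimes}, arXiv:2609.17592.
\bibitem{AGS} L. Ambrosio, N. Gigli, G. Savar\'e, \emph{Gradient flows in metric spaces and in the space of probability measures}, 2nd ed., Birkh\"auser, 2008.
\bibitem{AC} B. Andrews, J. Clutterbuck, \emph{Sharp modulus of continuity for parabolic equations on manifolds and lower bounds for the first eigenvalue}, Anal. PDE 6 (2013).
\bibitem{BBR} J. Barton, S. Borza, J. R\"ohrig, \emph{Ollivier--Ricci curvature for causal sets}, arXiv:2606.04910.
\bibitem{BB} J.-D. Benamou, Y. Brenier, \emph{A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem}, Numer. Math. 84 (2000).
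\bibitem{BS} P. Bernard, S. Suhr, \emph{Lyapounov functions of closed cone fields: from Conley theory to time functions}, Comm. Math. Phys. 359 (2018).
\bibitem{BL} M. Braun, X.-M. Li, \emph{Timelike Ollivier--Ricci curvature}, arXiv:2609.18664.
\bibitem{BM} M. Braun, R. J. McCann, \emph{Causal convergence conditions through variable timelike Ricci curvature bounds}, arXiv:2312.17158.
\bibitem{CFM} L. Caffarelli, M. Feldman, R. J. McCann, \emph{Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs}, J. Amer. Math. Soc. 15 (2002).
\bibitem{CMM} F. Cavalletti, D. Manini, A. Mondino, \emph{Optimal transport on null hypersurfaces and the null energy condition}, Comm. Math. Phys. 406 (2025).
\bibitem{CM} F. Cavalletti, A. Mondino, \emph{Optimal transport in Lorentzian synthetic spaces, synthetic timelike Ricci curvature lower bounds and applications}, Camb. J. Math. 12 (2024).
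\bibitem{EM} M. Eckstein, T. Miller, \emph{Causality for nonlocal phenomena}, Ann. Henri Poincar\'e 18 (2017).
\bibitem{FM} M. Feldman, R. J. McCann, \emph{Monge's transport problem on a Riemannian manifold}, Trans. Amer. Math. Soc. 354 (2002).
\bibitem{FP} R. Ferreira Pinto Jr., \emph{Directed isoperimetry and monotonicity testing: a dynamical approach}, arXiv:2404.17882.
\bibitem{GRZ} N. Gigli, F. Rott, M. Zanardini, \emph{PDE aspects of the dynamical optimal transport in the Lorentzian setting}, arXiv:2601.13167.
\bibitem{KKO} T. Kamae, U. Krengel, G. L. O'Brien, \emph{Stochastic inequalities on partially ordered spaces}, Ann. Probab. 5 (1977).
\bibitem{KS} M. Kell, S. Suhr, \emph{On the existence of dual solutions for Lorentzian cost functions}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 37 (2020); arXiv:1808.04393.
\bibitem{Ketterer} C. Ketterer, \emph{Characterization of the null energy condition via displacement convexity of entropy}, J. Lond. Math. Soc. 109 (2024).
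\bibitem{KMS} S. Khot, D. Minzer, M. Safra, \emph{On monotonicity testing and Boolean isoperimetric-type theorems}, SIAM J. Comput. 47 (2018).
\bibitem{Klartag} B. Klartag, \emph{Needle decompositions in Riemannian geometry}, Mem. Amer. Math. Soc. 249 (2017).
\bibitem{McCann} R. J. McCann, \emph{Displacement convexity of Boltzmann's entropy characterizes the strong energy condition from general relativity}, Camb. J. Math. 8 (2020).
\bibitem{McCann2} R. J. McCann, \emph{A synthetic null energy condition}, Comm. Math. Phys. 405 (2024).
\bibitem{Metsch} A. Metsch, \emph{Optimal transport and regularity of weak Kantorovich potentials on a globally hyperbolic spacetime}, arXiv:2412.01012.
\bibitem{MS} A. Mondino, S. Suhr, \emph{An optimal transport formulation of the Einstein equations of general relativity}, J. Eur. Math. Soc. 25 (2023).
\bibitem{ONeill} B. O'Neill, \emph{Semi-Riemannian geometry}, Academic Press, 1983.
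\bibitem{OV} F. Otto, C. Villani, \emph{Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality}, J. Funct. Anal. 173 (2000).
\bibitem{PW} L. E. Payne, H. F. Weinberger, \emph{An optimal Poincar\'e inequality for convex domains}, Arch. Rational Mech. Anal. 5 (1960).
\bibitem{Peyre} R. Peyre, \emph{Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance}, ESAIM Control Optim. Calc. Var. 24 (2018).
\bibitem{SZ} Y. M. Shi, H. C. Zhang, \emph{Lower bounds for the first eigenvalue on compact manifolds}, Chinese Ann. Math. Ser. A 28 (2007).
\bibitem{Stein} E. M. Stein, \emph{Singular integrals and differentiability properties of functions}, Princeton University Press, 1970.
\bibitem{Suhr} S. Suhr, \emph{Theory of optimal transport for Lorentzian cost functions}, M\"unster J. Math. 11 (2018).
\bibitem{ZY} J. Q. Zhong, H. C. Yang, \emph{On the estimate of the first eigenvalue of a compact Riemannian manifold}, Sci. Sinica Ser. A 27 (1984).
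\end{thebibliography}

\end{document}
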